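# Convex Forest: Globally optimal training of Lipschitz graph neural networks in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Much of the generalization theory of message-passing graph neural networks (MPNNs) concerns all networks whose layers obey given Lipschitz bounds. This theory does not say whether a good network in that class can be found. Here, we show that it can. For sum, mean, and every other linear aggregation, and at every depth, empirical risk minimization over the class is exactly a semidefinite program. Moreover, perturbed gradient descent on the hidden features, with an explicit regularizer, reaches the optimal training error up to any $\delta>0$ in polynomial time at every fixed depth. It returns a ReLU MPNN that exceeds the Lipschitz bounds by a factor of at most $e^{\varepsilon}$. Its feature dimension is of order $\varepsilon^{-2}$ times a logarithm, which is nearly optimal. On every class of graphs, the resulting learner attains the minimax excess risk of the hypothesis class up to a factor of $16$ and an arbitrarily small additive term. With max pooling, in contrast, the training problem is NP-hard.

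## 1 Introduction

Message-passing graph neural networks (MPNNs) (Gilmer et al., 2017) are a standard tool for learning from molecules, networks, and instances of optimization problems. To explain their behavior on unseen graphs, a recent line of work fixes the depth and the Lipschitz constants of the layers and leaves the layers otherwise arbitrary (Levie, 2023; Vasileiou et al., 2024; Rauchwerger et al., 2025; Amran et al., 2026). Such networks are equicontinuous in suitable pseudo-metrics on graphs, e.g., the Tree distance and the Forest distance. Covering numbers then bound their generalization error.

These results take the trained network as given. Vasileiou et al. (2024) single this out as an open problem: can a gradient-based algorithm reach networks to which their covering bounds apply, also for real-valued vertex features? Convergence guarantees for MPNNs are likewise among the challenges posed by Morris et al. (2024). Since a constant network meets every Lipschitz bound, the real task is to find a network that meets the bounds and fits the data as well as any other that does. This looks like a hard non-convex problem, because it composes several unknown vector-valued functions, interleaved with aggregation. We are not aware of a previous polynomial-time algorithm for it of any kind.

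**Present work** We solve this training problem. Concretely,

1. we show that the predictions of Lipschitz MPNNs on a sample form a projection of an explicit spectrahedron. Hence, the optimal training error is computable in time polynomial in the input size and the depth (Theorem 1).

2. We give a regularized objective over the hidden features whose second-order stationary points are all nearly optimal once the feature dimension is logarithmic (Theorem 5). Perturbed gradient descent on it yields a ReLU MPNN that competes with all Lipschitz MPNNs of every size (Theorem 6). We make no distributional assumption on the graphs, features, or labels.

3. We deduce that this learner is minimax optimal up to a constant on every graph class, among learners that output a network from the hypothesis class (Theorem 8). It comes with an efficiently computable generalization bound, which can require exponentially fewer samples than any bound based on covering the set of graphs (Propositions 9 and 10).

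4. We show that the feature dimension is optimal up to a factor $\log(1/\varepsilon)$, and that max pooling makes the problem NP-hard (Propositions 11 and 12).

*In summary, the Lipschitz bounds that were introduced to control generalization also make the training of deep MPNNs tractable.*

### 1.1 Related work

We review the closest results and the origins of our tools.

**Generalization abilities of MPNNs** Garg et al. (2020) bounded the Rademacher complexity of specific MPNNs, and Morris et al. (2023) related the VC dimension to the Weisfeiler–Leman algorithm. The covering bounds cited above rest on continuity results such as those of Böker et al. (2023). Wittig et al. (2026) use Lipschitz classes to prove size generalization for networks with a small regularized loss. Given a metric on graphs, one can efficiently fit a scalar Lipschitz function (von Luxburg and Bousquet, 2004). That approach optimizes over a larger class, whose complexity is governed by the covering number.

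**Provable training** Convergence of gradient methods is known for MPNNs in the kernel regime (Du et al., 2019), for linearized networks (Xu et al., 2021), and in restricted realizable settings (Awasthi et al., 2021). Cohen et al. (2026) relax graph convolutions using kernels and the nuclear norm. They obtain guarantees for two layers and train deeper models layer by layer. For feed-forward networks, exact convex formulations exist for ReLU activations, with size exponential in the rank of the data (Ergen and Pilanci, 2021), and for two layers with quadratic activations (Bartan and Pilanci, 2021). Our formulation is exact, covers all layers jointly, and has polynomial size. Treating hidden features as variables is the method of auxiliary coordinates (Carreira-Perpiñán and Wang, 2014).

**Lipschitz extension** Distance constraints are linear in a Gram matrix, a fact used by Linial et al. (1995). Ryu et al. (2020) combine it with extension theorems to analyze splitting methods exactly. Our Lemma 3 unrolls a variant of the explicit Kirszbraun formula of Azagra et al. (2021). Murari et al. (2026) also use an explicit Kirszbraun extension, to prove universality of $1$-Lipschitz networks. We need a polynomial size bound and approximately consistent data, so we give a direct proof.

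**Low-rank semidefinite programming** Our objective is a factorization in the sense of Burer and Monteiro (2003). In general, exact optimality of second-order stationary points needs a rank of the order of the square root of the number of constraints (Boumal et al., 2016; Waldspurger and Waters, 2020). Mei et al. (2017) proved approximate optimality at low rank for MaxCut programs by testing the Hessian on a random projection of an optimal solution. We borrow this idea and pair it with a regularizer that handles Lipschitz constraints at the dimension of Johnson and Lindenstrauss (1984). Tsikouras et al. (2024) find linear embeddings of that dimension by a different optimization method. Our analysis of saddle points follows Jin et al. (2017).

## 2 Background

We first fix the architectures, the hypothesis class, and the learning setup.

**Basic notation** Let $[m]:=\{1,\dots,m\}$. Vectors are rows, $\|\cdot\|$ is the Euclidean norm, and Lipschitz constants refer to this norm. Kirszbraun's theorem (1934) states that a $1$-Lipschitz map from a subset of $\mathbb R^D$ to $\mathbb R^k$ extends to a $1$-Lipschitz map on $\mathbb R^D$.

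**Architectures with linear aggregation** Fix $L\ge1$. An *architecture* assigns to each attributed graph $G$ finite sets of *units* $U_1(G),\dots,U_{L+1}(G)$, the last of which consists of one output unit. Layer $t$ has $r_t\ge 0$ *slots*, and slot $j$ reads from a layer $\mathrm{src}(t,j)\in[t-1]$. Each unit $a\in U_t(G)$ has an input vector $x_a\in\mathbb R^{d_t}$ and real coefficients $A^j_{ac}$, for $c\in U_{\mathrm{src}(t,j)}(G)$, all determined by $G$. A *network* is a tuple of maps $\varphi_1,\dots,\varphi_{L+1}$. It computes

$$
z_a:=\Bigl(x_a,\ \sum_c A^1_{ac}h_c,\ \dots,\ \sum_c A^{r_t}_{ac}h_c\Bigr),\qquad h_a:=\varphi_t(z_a),\qquad a\in U_t(G). \tag{1}
$$

The maps $\varphi_1,\dots,\varphi_L$ take values in $\mathbb R^k$, where $k$ is the *feature dimension*. Unequal dimensions are padded with zeros. The map $\varphi_{L+1}$ is scalar, and its value at the output unit is the prediction $f(G)$. In a *ReLU network*, every $\varphi_t$ is a feed-forward neural network (FNN) with ReLU activations.

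For a standard MPNN, the units of the first $L$ layers are the vertices and $z_v=(h_v,\sum_{w\in N(v)}A_{vw}h_w)$. The choices $A_{vw}=1$, $1/|N(v)|$, and $1/|V(G)|$ give sum, mean, and order-normalized aggregation. In the first layer, this pair is formed from the attributes and serves as $x_v$. The output unit pools over the vertices. Taking edges or vertex tuples as units also gives learned message functions and higher-order networks with linear aggregation.

**Hypothesis class** Fix $b\ge0$ and $M\ge1$. For $\lambda\ge1$, let $\mathcal F_\lambda$ consist of the functions computed by networks of any feature dimension such that

$$
\operatorname{Lip}(\varphi_t)\le\lambda\ \ (t\le L+1),\qquad \|\varphi_t(0)\|\le\lambda b\ \ (t\le L),\qquad |\varphi_{L+1}|\le\lambda M .
$$

Our class is $\mathcal F:=\mathcal F_1$. Any other Lipschitz bound for layer $t$ is obtained by scaling its inputs $x_a$ and coefficients $A^j_{ac}$. With fixed Lipschitz constants and a bias bound, the order-normalized class of Vasileiou et al. (2024) has this form. Their sum and mean layers are covered by absorbing the weight matrices into $\varphi_t$.

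Replacing each $\varphi_t(x,w_1,w_2,\dots)$ by $\lambda^{-t}\varphi_t(x,\lambda^{\mathrm{src}(t,1)}w_1,\lambda^{\mathrm{src}(t,2)}w_2,\dots)$ shows that

$$
f\in\mathcal F_\lambda\ \Longrightarrow\ \lambda^{-(L+1)}f\in\mathcal F. \tag{2}
$$

**Supervised learning on graphs** The loss $\ell(\cdot,y)$ is convex, non-negative, and $1$-Lipschitz, with $\ell(0,y)\le M$. Examples are the binary cross-entropy of a logit and the absolute error with $|y|\le M$. For a sample $(G_i,y_i)_{i\in[N]}$, let

$$
\ell_{\rm emp}(f):=\frac1N\sum_i\ell(f(G_i),y_i),\qquad \mathrm{OPT}:=\inf_{f\in\mathcal F}\ell_{\rm emp}(f).
$$

If the sample is drawn i.i.d. from $\mu$, then $\ell_{\rm exp}(f):=\mathbb E_\mu\,\ell(f(G),y)$. We make the usual measurability assumptions.

An *instance* lists $b$, $M$, the labels, and all $x_a$ and $A^j_{ac}$ of the sample. Let $n$ be $L$ plus the total number of units in the sample. Let $B$ bound $b$, $M$, and all $\|x_a\|$. Let $g\ge1$ satisfy $\sum_j(\sum_c|A^j_{ac}|)^2\le g^2$ for all units $a$. We set

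$$
\Gamma:=(L+1)g^L,\qquad R:=11B\Gamma .
$$

The number $\Gamma$ bounds the amplification of errors through the network. For the three standard aggregations, with fixed depth and Lipschitz bounds, it is at most polynomial in $n$.

## 3 Training is a semidefinite program

Here, we describe networks by the features that they produce on the sample.

Let $U_t$ be the disjoint union of the sets $U_t(G_i)$. For $t\le L$, we add a unit $o_t$ with zero input and zero coefficients, which records $\varphi_t(0)$. This makes $n$ units in total. A *state* $\theta=(H,u)$ of dimension $k$ assigns a row $h_a\in\mathbb R^k$ of $H$ to each unit of the first $L$ layers, and a number $h_a=u_i$ to the output unit of $G_i$. The first formula in (1) defines $z_a$ as an affine function of $\theta$. We write $\ell_{\rm emp}(\theta):=\frac1N\sum_i\ell(u_i,y_i)$.

A *test* $\tau$ is one of the following pairs $(\alpha_\tau,\zeta_\tau)$ of functions of the state:

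- $(\|h_a-h_{a'}\|^2,\ \|z_a-z_{a'}\|^2)$, for two distinct units of the same layer;
- $(\|h_{o_t}\|^2,\ b^2)$, for $t\le L$;
- $(u_i^2,\ M^2)$, for $i\in[N]$.

There are at most $n^2$ tests. A state is *$(\lambda,\nu)$-feasible* if $\alpha_\tau\le\lambda^2(\zeta_\tau+\nu)$ for all $\tau$, and *feasible* if it is $(1,0)$-feasible.

Since aggregation is linear, every $\zeta_\tau$ is an affine function of the Gram matrix $\mathbf K=HH^\top$. Every $\alpha_\tau$ is linear in $\mathbf K$ or the square of a linear function of $u$. By Schur complements, the following set is therefore a spectrahedron:

$$
\mathcal K_\nu:=\{(\mathbf K,u)\mid \mathbf K\succeq0\text{ and }\alpha_\tau\le\zeta_\tau+\nu\text{ for all }\tau\}.
$$

**Theorem 1.** *For every architecture and sample,*

$$
\{(f(G_1),\dots,f(G_N))\mid f\in\mathcal F\}=\{u\mid(\mathbf K,u)\in\mathcal K_0\text{ for some }\mathbf K\}.
$$

*For rational instances and a polynomial-time computable loss, $\mathrm{OPT}$ can be computed to within $\delta$ in time polynomial in the bit size of the instance and $\log(1/\delta)$. The depth may be part of the input.*

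The same algorithm optimizes linear functions of $u$. In particular, it computes the smallest pseudo-metric for which all of $\mathcal F$ is $1$-Lipschitz.

**Corollary 2.** *The distance $d_{\mathcal F}(G,G'):=\sup_{f\in\mathcal F}|f(G)-f(G')|$ is computable to within $\delta$ in time polynomial in the bit size and $\log(1/\delta)$.*

To predict on new graphs, we must turn a state into a network. The following lemma does this for one layer.

**Lemma 3.** *Let $\nu>0$, and let $z_i\in\mathbb R^D$ and $h_i\in\mathbb R^k$, for $i\in[m]$, have norm at most $R'$. Suppose that $\|h_i-h_j\|^2\le\|z_i-z_j\|^2+\nu$ for all $i,j$. Then there is an explicit ReLU FNN $\phi$ that is $1$-Lipschitz on all of $\mathbb R^D$ and satisfies $\|\phi(z_i)-h_i\|\le2\sqrt\nu$ for all $i$. Its hidden layers have width $O(m+D)$, and its depth is polynomial in $m$, $R'$, and $1/\nu$.*

Applying it to all layers gives the next result.

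**Proposition 4.** *Let $1\le\lambda\le e^{1/(L+1)}$ and $0<\nu\le1$, and let $\theta$ be a $(\lambda,\nu)$-feasible state of dimension $k$. Then $\|h_a\|,\|z_a\|\le R$ for all units $a$. Moreover, there is a ReLU network $f_\theta\in\mathcal F_\lambda$ of feature dimension $k$ with*

$$
|f_\theta(G_i)-u_i|\le14\,\Gamma\sqrt\nu\qquad\text{for all } i\in[N].
$$

*It can be constructed in time polynomial in the instance size, $k$, $R$, and $1/\nu$.*

## 4 Global convergence of gradient descent

Factorizing a solution of the semidefinite program can give a feature dimension as large as $n$. We now show that local search succeeds in logarithmic dimension.

In this section, running times count arithmetic operations. We also assume that $\ell(\cdot,y)$ is $C^3$, with second and third derivatives bounded by $B$. The cross-entropy satisfies this. The absolute error is within $\delta$ of the loss $\sqrt{\delta^2+(u-y)^2}-\delta$, which satisfies it for $B\ge\delta^{-2}$.

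For $0<\varepsilon\le1/(L+1)$, $0<\nu\le1$, and an integer $p\ge3$, we minimize

$$
J(\theta):=\ell_{\rm emp}(\theta)+e^{-\varepsilon p}\sum_\tau\frac{\alpha_\tau(\theta)^p}{(\zeta_\tau(\theta)+\nu)^{p-1}}. \tag{3}
$$

The regularizer is a smooth proxy for the Lipschitz constants of the layers on the sample. Each of its terms is homogeneous of degree one in $(\alpha_\tau,\zeta_\tau+\nu)$, which our analysis relies on. We call $\theta$ *$\gamma$-stationary* if $\|\nabla J(\theta)\|\le\gamma$ and $\nabla^2J(\theta)\succeq-\gamma I$. Although $J$ is not convex, all such points are good.

**Theorem 5.** *Let $k\ge20p/\varepsilon$ and $\gamma\ge0$. For every $\gamma$-stationary state $\theta$ of dimension $k$ and every feasible state $\theta^*$ of any dimension,*

$$
J(\theta)\le\ell_{\rm emp}(\theta^*)+5n^2R^2e^{-\varepsilon p/2}+\gamma\bigl(\|\theta\|+\|\theta^*\|+\tfrac12\|\theta^*\|^2\bigr).
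$$

For a target accuracy $\delta\in(0,1)$, we choose

$$
\nu:=\Bigl(\frac{\delta}{56\,\Gamma}\Bigr)^2,\qquad p:=\Bigl\lceil\frac2\varepsilon\log\frac{20n^2R^2}{\delta}\Bigr\rceil,\qquad k:=\Bigl\lceil\frac{20p}{\varepsilon}\Bigr\rceil=O\Bigl(\frac1{\varepsilon^{2}}\log\frac{nB\Gamma}\delta\Bigr). \tag{4}
$$

*Perturbed gradient descent* starts at $\theta=0$ and works in rounds. Each round adds a uniformly random vector from a small ball and then takes a fixed number of gradient steps of fixed size. Lemma 13 in Appendix B specifies these parameters. The following is our main result.

**Theorem 6.** *Let $0<\varepsilon\le1/(L+1)$ and $\delta,\pi\in(0,1)$, and choose $\nu,p,k$ as in (4). On any sample, run perturbed gradient descent on $J$ for $\operatorname{poly}(n,B\Gamma,1/\varepsilon,1/\delta,\log(1/\pi))$ steps. The last iterate is always $(e^\varepsilon,\nu)$-feasible, so Proposition 4 turns it into a ReLU network $\hat f\in\mathcal F_{e^\varepsilon}$ of polynomial size and feature dimension $k$. With probability at least $1-\pi$,*

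$$
\ell_{\rm emp}(\hat f)\le\mathrm{OPT}+\delta .
$$

The landscape result also transfers to ordinary weights, under a rank condition of the kind used by Nguyen and Hein (2017). Suppose that $\varphi_t(z)=\sigma_t(z)V_t$, where $\sigma_t$ is continuous and the matrix $V_t$ is among the trainable weights $w$. For example, $\sigma_t$ may be the last hidden layer of an FNN. Let $\theta(w)$ be the state computed by the forward pass, so that $J(\theta(w))$ is the actual training error plus the regularizer. Two units of a layer are *twins* if every network gives them the same feature.

**Corollary 7.** *Choose $\nu,p,k$ as in (4), and let $w$ be a local minimum of $w\mapsto J(\theta(w))$. Suppose that in each layer the vectors $\sigma_t(z_a)$, one for each class of twins, are linearly independent. Then $J(\theta(w))\le\mathrm{OPT}+\delta/4$.*

## 5 Generalization of the trained networks

Here, we combine global optimization with standard arguments from statistical learning. For a graph class $\mathcal C$ and independent uniform signs $\sigma_i$, let

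$$
\mathcal R_N(\mathcal C):=\sup_{G_1,\dots,G_N\in\mathcal C}\ \mathbb E_\sigma\sup_{f\in\mathcal F}\frac1N\sum_i\sigma_if(G_i).
$$

For the absolute error, define the minimax excess risk

$$
\mathfrak M_N(\mathcal C):=\inf_{\hat f}\sup_\mu\Bigl(\mathbb E\,\ell_{\rm exp}(\hat f)-\inf_{f\in\mathcal F}\ell_{\rm exp}(f)\Bigr).
$$

The supremum is over distributions on $\mathcal C\times[-M,M]$. The outer infimum is over all learners that map $N$ examples to an element of $\mathcal F$. They may be randomized, tailored to $\mathcal C$, and computationally unbounded.

**Theorem 8.** *Let $\delta\in(0,1)$. With parameters that do not depend on $\mathcal C$, the algorithm of Theorem 6 followed by the rescaling (2) returns a ReLU network $\tilde f\in\mathcal F$ in time polynomial in the instance size, $B\Gamma$, and $1/\delta$. For every graph class $\mathcal C$ and every distribution on $\mathcal C\times[-M,M]$, its absolute error satisfies*

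$$
\mathbb E\,\ell_{\rm exp}(\tilde f)-\inf_{f\in\mathcal F}\ell_{\rm exp}(f)\ \le\ 2\mathcal R_N(\mathcal C)+\delta\ \le\ 16\,\mathfrak M_N(\mathcal C)+\delta .
$$

Thus, the learner benefits from structure in the graph class without being told about it. Its generalization error can also be certified from the sample. The Rademacher penalty (Koltchinskii, 2001; Bartlett and Mendelson, 2002) requires a global optimization over the hypothesis class, which Theorem 1 provides.

**Proposition 9.** *Draw one vector of uniform signs and let $\hat r:=\sup_{f\in\mathcal F}\frac1N\sum_i\sigma_if(G_i)$. This number is computable in polynomial time in the sense of Theorem 1. For every loss as in Section 2, with probability at least $1-\pi$, all $f\in\mathcal F$ satisfy*

$$
\ell_{\rm exp}(f)\le\ell_{\rm emp}(f)+2\hat r+5M\sqrt{\log(2/\pi)/N}.
$$

*Suppose that the graphs come from a class $\mathcal C$ with a partition into $K$ cells, on each of which every $f\in\mathcal F$ varies by at most $\eta$. Then $\mathbb E\,\hat r\le\mathcal R_N(\mathcal C)\le\eta+M\sqrt{K/N}$.*

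Up to constants, the certificate is therefore at least as good as a covering bound for $\mathcal F$ in any pseudo-metric. It can be exponentially better even without edges. Consider the architecture

$$
f(G)=\varphi_2\Bigl(\frac1{|V(G)|}\sum_{v\in V(G)}\varphi_1(x_v)\Bigr),\qquad b=0,\quad M=1, \tag{5}
$$

and the class $\mathcal C_d$ of edgeless graphs with one-hot labels $x_v\in\mathbb R^d$.

**Proposition 10.** *For (5), every partition of $\mathcal C_d$ as above with $\eta\le1/5$ has $2^{\Omega(d)}$ cells. However, $\mathcal R_N(\mathcal C_d)\le m^{-1/2}+\sqrt{d^m/N}$ for every integer $m\ge1$.*

## 6 Lower bounds on the feature dimension and for other aggregation functions

We now examine the assumptions. First, a dimension close to (4) can be necessary for a good network to exist at all.

**Proposition 11.** *Let $d^{-1/2}\le\varepsilon\le1/20$. For (5) and the absolute error, there is a sample of $N=d(d+1)/2$ two-vertex graphs with $\mathrm{OPT}=0$ and the following property. Every network that satisfies the bounds defining $\mathcal F_{e^\varepsilon}$ and has training error at most $\varepsilon/N$ has feature dimension*

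$$
\Omega\Bigl(\frac{\log d}{\varepsilon^2\log(1/\varepsilon)}\Bigr).
$$

On this sample and at this accuracy, Theorem 6 uses dimension $O(\varepsilon^{-2}\log d)$. Secondly, Theorem 1 needs linear aggregation.

**Proposition 12.** *Replace the mean in (5) by the coordinate-wise maximum, allow rational vertex features, and use the absolute error. Unless $\mathsf P=\mathsf{NP}$, no algorithm computes $\mathrm{OPT}$ to within $\delta$ in time polynomial in the bit size and $\log(1/\delta)$.*

## 7 Limitations and future work

Theorem 6 concerns gradient descent on the hidden features, with an explicit regularizer. It does not analyze unregularized backpropagation on weights, and Corollary 7 gives no convergence rate. Only the feature dimension is logarithmic, while the FNNs inside the layers grow with the sample. Our polynomials have large degree, and we have not run experiments. The running time of gradient descent depends on $\Gamma$, which can be exponential in the depth, although that of Theorem 1 is polynomial in the depth.

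All running times are polynomial in the size of the sample. The sample size needed for small excess risk can still be very large, and Theorem 8 only says that no learner with outputs in $\mathcal F$ does substantially better. Natural next questions are the convergence of backpropagation on (3), coarse approximation algorithms for max aggregation, and learned attention coefficients.

## 8 Conclusion

We showed that deep Lipschitz MPNNs with linear aggregation can be trained to global optimality in polynomial time, and that at fixed depth a gradient method does so with nearly the smallest possible feature dimension. The trained networks satisfy the Lipschitz hypotheses of the existing covering bounds and attain the minimax excess risk of their class up to a constant. *For this class, the best statistical guarantee is thus achieved by an efficient algorithm.*

## A Missing proofs from Section 3

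We begin with the construction of networks, which the proof of Theorem 1 uses.

**Proof of Lemma 3.** Let $r_i:=\|z_i\|^2-\|h_i\|^2$ and $\omega:=(R'^2+\nu)/\sqrt\nu$, and let $C$ be the matrix with rows $(z_i,h_i,\omega)$. For $z\in\mathbb R^D$ and $q\in\mathbb R^m$, define the convex quadratic

$$
Q_z(q):=\|qC-(2z,0,\omega)\|^2+\langle q,r\rangle .
$$

With $\eta:=1/(2\|C\|_F^2)$ and $T:=\lceil\|C\|_F^2/\nu\rceil$, let

$$
q^0:=0,\qquad q^{s+1}:=\operatorname{ReLU}\bigl(q^s-\eta\nabla Q_z(q^s)\bigr),\qquad\bar q:=\frac1T\sum_{s=1}^Tq^s,\qquad\phi(z):=\sum_i\bar q_ih_i .
$$

The argument of the ReLU is affine in $(q^s,z)$. Carrying along the running sum and the positive and negative parts of $z$ makes $\phi$ a ReLU FNN of the stated size.

*Lipschitz constant.* Fix $z,z'$ and let $d_s$ be the difference of the corresponding iterates. Put $w_s:=d_sC$ and $x:=(2(z-z'),0,0)$. The matrix $\Sigma:=I-2\eta CC^\top$ is positive semidefinite, and we write $\|d\|_\Sigma^2:=d\Sigma d^\top$. The two arguments of the ReLU differ by $d_s\Sigma+2\eta xC^\top$. Since the ReLU is monotone and $1$-Lipschitz in each coordinate,

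$$
\|d_{s+1}\|_\Sigma^2+2\eta\|w_{s+1}\|^2=\|d_{s+1}\|^2\le d_s\Sigma d_{s+1}^\top+2\eta\langle x,w_{s+1}\rangle .
$$

Hence,

$$
2\eta\bigl(\|w_{s+1}\|^2-\langle x,w_{s+1}\rangle\bigr)\le\tfrac12\bigl(\|d_s\|_\Sigma^2-\|d_{s+1}\|_\Sigma^2\bigr).
$$

Sum over $s$ and use $d_0=0$. By convexity, the average $\bar w$ of $w_1,\dots,w_T$ satisfies $\|\bar w\|^2\le\langle x,\bar w\rangle$. Equivalently, $\|\bar w-x/2\|\le\|z-z'\|$. The middle block of $\bar w-x/2$ is $\phi(z)-\phi(z')$, so $\phi$ is $1$-Lipschitz.

*Interpolation.* Let $Q:=Q_{z_j}$, and let $\mathbf e_j$ be the $j$th unit vector. Then

$$
\partial_iQ(\mathbf e_j)=\|z_i-z_j\|^2-\|h_i-h_j\|^2-r_j\ge-\nu-r_j,\qquad\partial_jQ(\mathbf e_j)=-r_j .
$$

Put $v:=\sum_i\bar q_i-1$. Expanding $Q$ at $\mathbf e_j$ and using $\bar q\ge0$ and $|r_j|\le R'^2$ gives

$$
Q(\bar q)-Q(\mathbf e_j)\ge-\nu-(\nu+r_j)v+\omega^2v^2+\|\phi(z_j)-h_j\|^2\ge\|\phi(z_j)-h_j\|^2-2\nu .
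$$

The iteration is projected gradient descent on the non-negative orthant, and $\nabla Q$ is $(1/\eta)$-Lipschitz. By Beck and Teboulle (2009, Lemma 2.3), every $q\ge0$ therefore satisfies

$$
Q(q^{s+1})-Q(q)\le\frac{\|q^s-q\|^2-\|q^{s+1}-q\|^2}{2\eta}.
$$

Taking $q=\mathbf e_j$ and averaging gives $Q(\bar q)-Q(\mathbf e_j)\le1/(2\eta T)\le\nu$. Thus $\|\phi(z_j)-h_j\|^2\le3\nu$. ∎

**Proof of Proposition 4.** Let $m_t$ be the largest norm of a feature in the first $t$ layers, with $m_0=0$. For $a\in U_t$, we have $\|z_a\|\le B+gm_{t-1}$. For $t\le L$, the tests involving $o_t$ give

$$
\|h_a\|\le\|h_a-h_{o_t}\|+\|h_{o_t}\|\le\lambda(\|z_a\|+b+2)\le\lambda(4B+gm_{t-1}).
$$

Hence $m_L\le4eBLg^{L-1}$, and all $\|z_a\|$ are at most $R$. Since $\lambda<2$, we also have $|u_i|\le4B$. This proves the first claim.

For each layer, apply Lemma 3 to the pairs $(\lambda z_a,h_a)$, with slack $\lambda^2\nu$, and put $\varphi_t(z):=\phi(\lambda z)$. This map is $\lambda$-Lipschitz and has error at most $2\lambda\sqrt\nu$ at every $z_a$. For $t\le L$, we have $\|\varphi_t(0)\|\le\lambda b+3\lambda\sqrt\nu$. Subtracting a constant vector of norm at most $3\lambda\sqrt\nu$ enforces the bias bound. We clip $\varphi_{L+1}$ to $[-\lambda M,\lambda M]$, noting that $|u_i|\le\lambda M+\lambda\sqrt\nu$. The resulting network lies in $\mathcal F_\lambda$, and $\|\varphi_t(z_a)-h_a\|\le5\lambda\sqrt\nu$ for all units.

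Let $E_t$ be the largest difference between the forward pass and the state in the first $t$ layers. Then $E_0=0$ and $E_t\le5\lambda\sqrt\nu+\lambda gE_{t-1}$. Hence $E_{L+1}\le5e\,\Gamma\sqrt\nu\le14\,\Gamma\sqrt\nu$. ∎

**Proof of Theorem 1 and Corollary 2.** The forward pass of a network defining $f\in\mathcal F$ is a feasible state, so it gives a point of $\mathcal K_0$. Conversely, let $(\mathbf K,u)\in\mathcal K_0$. Any factorization $\mathbf K=HH^\top$ gives a feasible state. In each layer, the map $z_a\mapsto h_a$ is then well defined and $1$-Lipschitz. Extend it by Kirszbraun's theorem, and clip the last map to $[-M,M]$. For $t\le L$, we have $\|\varphi_t(0)\|=\|h_{o_t}\|\le b$. By induction on $t$, the forward pass of this network reproduces the state. This proves the equality.

For the algorithm, choose a rational $\nu\le1$ of polynomial bit size with $14\Gamma\sqrt\nu\le\delta/2$. This is possible because $\log\Gamma$ is polynomial in the bit size of the instance. By Proposition 4 with $\lambda=1$, the minimum of $\ell_{\rm emp}$ over $\mathcal K_\nu$ lies in $[\mathrm{OPT}-\delta/2,\mathrm{OPT}]$. Only the existence of $f_\theta$ is used here.

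Since $\zeta_\tau\ge0$ whenever $\mathbf K\succeq0$, the set $\mathcal K_\nu$ contains all points with $0\preceq\mathbf K\preceq\nu I/2$ and $\|u\|\le\nu/2$. It thus contains the ball of radius $\nu/4$ about $(\nu I/4,0)$. By Proposition 4, it lies in the ball of radius $2nR^2$ about the origin. Membership is decidable in polynomial time.

A convex function given by an evaluation oracle can be minimized to within $\delta/2$ over a convex body with a membership oracle and known inner and outer balls. The time is polynomial in the dimension, the bit size of the balls, and $\log(1/\delta)$ (Grötschel et al., 1988, Theorem 4.3.13). This proves the theorem. For the corollary, apply the same argument to the objective $(u_1-u_2)/2$ and use $\mathcal F=-\mathcal F$. ∎

## B Missing proofs from Section 4

**Proof of Theorem 5.** Write $\theta=(H,u)$ and $\theta^*=(H^*,u^*)$, where $H^*$ has $k^*$ columns. Let $W\in\mathbb R^{k^*\times k}$ have independent $\mathcal N(0,1/k)$ entries. Consider the random curve

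$$
\theta(s):=\Bigl(\bigl(1-\tfrac{s^2}2\bigr)H+sH^*W,\ \ u+s^2(u^*-u)\Bigr)=\theta+s\xi+s^2v. \tag{6}
$$

For a function $F$ of the state, let $[F]_j$ be the coefficient of $s^j$ in the Taylor expansion of $F(\theta(s))$ at zero. Since $\|v\|\le\|\theta\|+\|\theta^*\|$ and $\mathbb E\|\xi\|^2\le\|\theta^*\|^2$, stationarity gives

$$
\mathbb E[J]_2=\langle\nabla J,v\rangle+\tfrac12\mathbb E\,\nabla^2J(\xi,\xi)\ge-\gamma\bigl(\|\theta\|+\|\theta^*\|+\tfrac12\|\theta^*\|^2\bigr).
$$

It therefore suffices to prove, for every state $\theta$ of dimension $k$, that

$$
\mathbb E[J]_2\le\ell_{\rm emp}(\theta^*)-J(\theta)+5n^2R^2e^{-\varepsilon p/2}. \tag{7}
$$

Fix a test and write $\alpha:=\alpha_\tau$, $\chi:=\zeta_\tau+\nu$, and $\rho:=\alpha/\chi$. Unstarred values refer to $\theta$ and starred values to $\theta^*$. Feasibility gives $\alpha^*\le\chi^*$.

*Step 1: Moments.* We have $\chi=c+\sum_j\|w_j\|^2$, where $c>0$ does not depend on the state and each $w_j$ is a fixed linear combination of the rows of $H$. The sum may be empty. Along the curve, $w_j$ becomes $(1-s^2/2)w_j+sw_j^*W$. Hence,

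$$
\mathbb E[\chi]_2=\sum_j\bigl(\|w_j^*\|^2-\|w_j\|^2\bigr)=\chi^*-\chi .
$$

The linear coefficient $Y:=[\chi]_1=2\sum_j\langle w_j^*W,w_j\rangle$ satisfies

$$
\mathbb EY^2=\frac4k\Bigl\|\sum_jw_j^{*\top}w_j\Bigr\|_F^2\le\frac4k\Bigl(\sum_j\|w_j^*\|\,\|w_j\|\Bigr)^2\le\frac{4\chi\chi^*}k .
$$

For $X:=[\alpha]_1$, we claim that $\mathbb E[\alpha]_2\le\alpha^*-\alpha$ and $\mathbb EX^2\le4\alpha\alpha^*/k$. For a test in one of the first $L$ layers, this is the same computation. In the output layer, $\alpha=w^2$ for a linear function $w$ of $u$. Then $X=0$ and $[\alpha]_2=2w(w^*-w)\le\alpha^*-\alpha$. In both cases,

$$
\mathbb E(X-\rho Y)^2\le2\,\mathbb EX^2+2\rho^2\,\mathbb EY^2\le\frac8k\,\chi\chi^*\rho(1+\rho).
$$

*Step 2: One term of the regularizer.* For $P:=\alpha^p\chi^{1-p}$, the chain rule gives

$$
[P]_2=p\rho^{p-1}[\alpha]_2-(p-1)\rho^p[\chi]_2+\frac{p(p-1)\rho^{p-2}}{2\chi}(X-\rho Y)^2 .
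$$

By homogeneity, $p\rho^{p-1}\alpha-(p-1)\rho^p\chi=P$. Put $\kappa:=4p/k\le\varepsilon/5$. Step 1 and $\alpha^*\le\chi^*$ yield

$$
\begin{aligned}
\mathbb E[P]_2&\le-P+\chi^*\bigl(p\rho^{p-1}-(p-1)\rho^p+\kappa(p-1)\rho^{p-1}(1+\rho)\bigr)\\
&\le-P+\chi^*\bigl(p(1+\kappa)\rho^{p-1}-(p-1)(1-\kappa)\rho^p\bigr).
\end{aligned}
$$

Over $\rho\ge0$, the last bracket is largest at $\rho_0:=(1+\kappa)/(1-\kappa)$, where it equals $(1+\kappa)\rho_0^{p-1}\le\rho_0^p$. Moreover, $\log\rho_0\le2\kappa/(1-\kappa)\le\varepsilon/2$. Thus,

$$
\mathbb E[P]_2\le-P+\chi^*e^{\varepsilon p/2}.
$$

*Step 3: Summation.* Proposition 4 gives $\chi^*\le5R^2$. Multiply the last inequality by $e^{-\varepsilon p}$ and sum over the at most $n^2$ tests. Convexity of the loss gives $[\ell_{\rm emp}]_2\le\ell_{\rm emp}(\theta^*)-\ell_{\rm emp}(\theta)$. Adding these bounds proves (7). ∎

Our objective has bounded derivatives only near a sublevel set. We therefore prove the version of the argument of Jin et al. (2017) that we need.

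**Lemma 13.** *Let $J\colon\mathbb R^D\to[0,\infty)$ be $C^3$ with $J(0)\le B$, and let $\Omega:=\{J\le B+1\}$. Suppose that the first three derivatives of $J$ have operator norm at most $\beta\ge1$ at all points within distance $1/\beta$ of $\Omega$. For $\gamma,\pi\in(0,1)$ and a sufficiently large absolute constant $C$, put*

$$
\eta:=\frac1{\beta^2},\quad T:=\Bigl\lceil\frac{C\beta^2}\gamma\log\frac{2\beta BD}{\gamma\pi}\Bigr\rceil,\quad\Delta:=\frac{\gamma^2}{72\beta^2T^3},\quad T':=\Bigl\lceil\frac{B+1}\Delta\Bigr\rceil,\quad\varrho:=\frac\gamma{6\beta TT'} .
$$

*Starting at zero, run $T'$ rounds, each with perturbation radius $\varrho$ and $T$ steps of size $\eta$. Then all iterates lie in $\Omega$. With probability at least $1-\pi$, the last iterate $\hat\theta$ satisfies $J(\hat\theta)\le J(\bar\theta)+\gamma$ for some $\gamma$-stationary $\bar\theta\in\Omega$.*

**Proof.** A gradient step from a point of $\Omega$ has length at most $1/\beta$, so it decreases $J$ by at least $\frac\eta2\|\nabla J\|^2$. A perturbation increases $J$ by at most $\beta\varrho$, and $T'\beta\varrho\le\gamma/6$. By induction, all iterates lie in $\Omega$.

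Consider a round starting at $\theta$, with perturbed point $x_0$ and iterates $x_1,\dots,x_T$. Call $x_0$ *stuck* if $J(x_0)-J(x_T)<\Delta$. We bound the probability of this event when $\theta$ is not $\gamma$-stationary.

If $\|\nabla J(\theta)\|>\gamma$, then $\|\nabla J(x_0)\|\ge\gamma/2$. The first step then gains at least $\eta\gamma^2/8\ge\Delta$, so no point is stuck.

Otherwise, the least eigenvalue of $\nabla^2J(\theta)$ is below $-\gamma$. Let $\mathbf v$ be a corresponding unit eigenvector. The matrix $\Lambda:=I-\eta\nabla^2J(\theta)$ is positive semidefinite, and $\mathbf v$ belongs to its largest eigenvalue $q\ge1+\eta\gamma$. For a stuck point, the descent inequality and Cauchy–Schwarz give

$$
\|x_j-\theta\|\le\varrho+\sqrt{2\eta T\Delta}\le\frac1{3\beta T}\qquad\text{for all }j\le T.
$$

Suppose that two stuck points differ by $\omega\mathbf v$. By the bound on the third derivative, the differences of their iterates satisfy $d_{j+1}=d_j(\Lambda+E_j)$ with $\|E_j\|\le1/(3T)$. Consequently,

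$$
\|d_T-\omega q^T\mathbf v\|\le|\omega|\Bigl(\bigl(q+\tfrac1{3T}\bigr)^T-q^T\Bigr)\le\tfrac12|\omega|q^T .
$$

As $\|d_T\|\le1$, we obtain $|\omega|\le2(1+\eta\gamma)^{-T}$. This bounds the length of the stuck set on every line parallel to $\mathbf v$. The volume of the unit ball of $\mathbb R^{D-1}$ is at most $D/2$ times that of $\mathbb R^D$. Hence $x_0$ is stuck with probability at most $D(1+\eta\gamma)^{-T}/\varrho$. Since $T'/\varrho$ is polynomial in $T$, $\beta$, $B$, and $1/\gamma$, our choice of $T$ makes this probability at most $\pi/T'$.

With probability at least $1-\pi$, no round that starts at a non-stationary point is stuck. On this event, some round starts at a $\gamma$-stationary point $\bar\theta$, since otherwise $J(\hat\theta)\le B+\gamma/6-T'\Delta<0$. From then on, $J$ increases by at most $\gamma/6$ in total. ∎

**Proof of Theorem 6.** We have $J(0)\le M\le B$. Use the notation $\chi,\rho$ from the proof of Theorem 5. On $\Omega=\{J\le B+1\}$, every test satisfies $e^{-\varepsilon p}\nu\rho^p\le B+1$. By (4),

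$$
\frac{B+1}\nu\le\Bigl(\frac{20n^2R^2}\delta\Bigr)^2\le e^{\varepsilon p}\le e\Bigl(\frac{20n^2R^2}\delta\Bigr)^2. \tag{8}
$$

Hence $\rho\le e^{2\varepsilon}$, i.e., every state in $\Omega$ is $(e^\varepsilon,\nu)$-feasible. By Proposition 4, such a state has $\|h_a\|,\|z_a\|\le R$, and its norm is at most $\sqrt nR$.

Next, we verify the hypothesis of Lemma 13. Within distance one of $\Omega$, the quadratics $\alpha$ and $\chi$ and their derivatives are bounded by a polynomial in $R$, because $g\le R$. Also, $\chi\ge\nu$. So the first three derivatives of $\rho$ are bounded there by some $\beta_0=\operatorname{poly}(R/\nu)$ with $\beta_0\ge1$. Within distance $1/(p\beta_0)$ of $\Omega$, we thus have $\rho\le e^{2\varepsilon}+1/p$, and hence $\max(1,\rho)^p\le e^{2\varepsilon p+1}$. By (8), this bound is polynomial. Differentiating the terms $\chi\rho^p$ now shows that Lemma 13 applies, with $D\le nk$ and some $\beta=\operatorname{poly}(n,R,1/\varepsilon,1/\delta)$ that is at least $p\beta_0$.

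Take $\gamma:=\delta/(8nR^2)$. By Theorem 1 and the compactness of $\mathcal K_0$, some feasible state $\theta^*$ has $\ell_{\rm emp}(\theta^*)=\mathrm{OPT}$. By Lemma 13, Theorem 5, and (8), with probability at least $1-\pi$,

$$
\ell_{\rm emp}(\hat\theta)\le J(\hat\theta)\le\mathrm{OPT}+\frac\delta4+\gamma\Bigl(2\sqrt nR+\frac{nR^2}2+1\Bigr)\le\mathrm{OPT}+\frac{3\delta}4 .
$$

Passing from $\hat\theta$ to $\hat f:=f_{\hat\theta}$ changes the training error by at most $14\Gamma\sqrt\nu=\delta/4$. ∎

**Proof of Corollary 7.** Let $\theta:=\theta(w)$, and let $\theta^*$ be an optimal feasible state. Both are forward passes of networks, the latter by the proof of Theorem 1. Hence both are constant on classes of twins, and so is the curve (6) for every fixed $W$.

For layer $t$, choose one unit from each class. Let $\Phi_t(s)$ and $H_t(s)$ have the corresponding rows $\sigma_t(z_a(\theta(s)))$ and $h_a(\theta(s))$. For small $s$, the matrix $\Phi_t(s)$ has full row rank. Therefore,

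$$
V_t(s):=V_t+\Phi_t(s)^+\bigl(H_t(s)-\Phi_t(s)V_t\bigr)
$$

is continuous in $s$, equals $V_t$ at zero, and satisfies $\Phi_t(s)V_t(s)=H_t(s)$. By induction on $t$, the forward pass with these weights equals $\theta(s)$ on the chosen units, and hence on their twins. Thus $s\mapsto J(\theta(s))$ has a local minimum at zero, and $[J]_2\ge0$ for every $W$. The claim follows from (7) and (8). ∎

## C Missing proofs from Section 5

**Proof of Theorem 8.** Put $\delta':=\delta/4$. Smooth the absolute error to accuracy $\delta'$, enlarging $B$ if necessary. Apply Theorem 6 with accuracy $\delta'$, $\pi:=\delta'/(2M)$, and $\varepsilon:=\delta'/(2M(L+1))$. Let $\tilde f:=e^{-(L+1)\varepsilon}\hat f$, which lies in $\mathcal F$ by (2).

Since $|\hat f|\le2M$, we have $|\tilde f-\hat f|\le\delta'$. The loss on $\mathcal F$ is at most $2M$, so the failure event costs at most $\delta'$. Together with the errors from smoothing and optimization, this gives

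$$
\mathbb E\,\ell_{\rm emp}(\tilde f)\le\mathbb E\,\mathrm{OPT}+\delta\le\inf_{f\in\mathcal F}\ell_{\rm exp}(f)+\delta.
$$

For a $1$-Lipschitz loss and $\hat r$ as in Proposition 9, symmetrization and the contraction inequality give

$$
\mathbb E\sup_{f\in\mathcal F}\bigl(\ell_{\rm exp}(f)-\ell_{\rm emp}(f)\bigr)\le2\,\mathbb E\,\hat r\le2\mathcal R_N(\mathcal C). \tag{9}
$$

This proves the first inequality.

It remains to show that $\mathfrak M_N(\mathcal C)\ge\mathcal R_N(\mathcal C)/8$. Fix $G_1,\dots,G_N\in\mathcal C$ with Rademacher average $r$. Draw independent signs $\sigma_{ij}$, for $(i,j)\in[N]\times[8]$. Let $\mu_\sigma$ pick a uniform index $(i,j)$ and return $(G_i,M\sigma_{ij})$. For $f\in\mathcal F$,

$$
\ell_{\rm exp}(f)=M-\frac1{8N}\sum_{i,j}\sigma_{ij}f(G_i).
$$

The sums $\sum_j\sigma_{ij}$ are independent and symmetric, with mean absolute value $35/16\ge2$. By Jensen's inequality, $\mathbb E_\sigma\inf_f\ell_{\rm exp}(f)\le M-r/4$.

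Now consider any learner and condition on the indices that were drawn. They form a set $I$ of size at most $N$. The learner's output is independent of the signs outside $I$, so these contribute zero in expectation. The other signs contribute at most

$$
\mathbb E\sup_f\sum_{(i,j)\in I}\sigma_{ij}f(G_i)\le N\mathcal R_N(\mathcal C),
$$

since adding independent centered terms cannot decrease an expected supremum. Averaged over $\sigma$, the excess risk is thus at least $r/4-\mathcal R_N(\mathcal C)/8$. Taking the supremum over $G_1,\dots,G_N$ completes the proof. ∎

**Proof of Proposition 9.** The number $\hat r$ is the maximum of a linear function over $\mathcal K_0$, so the algorithm of Theorem 1 applies. Losses on $\mathcal F$ lie in $[0,2M]$. Changing one triple $(G_i,y_i,\sigma_i)$ thus changes each of $\sup_f(\ell_{\rm exp}(f)-\ell_{\rm emp}(f))$ and $\hat r$ by at most $2M/N$. By McDiarmid's inequality, each deviates from its mean in a given direction by more than $M\sqrt{2\log(2/\pi)/N}$ with probability at most $\pi/2$. Now use (9) and $3\sqrt2\le5$.

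For the last claim, replace each graph by a representative of its cell, at a cost of at most $\eta$. If cell $c$ contains $N_c$ sample graphs, the remaining average is at most $\frac MN\sum_c\sqrt{N_c}\le M\sqrt{K/N}$. ∎

**Proof of Proposition 10.** By the Gilbert–Varshamov bound, there are $2^{\Omega(d)}$ binary words of length $\lfloor d/2\rfloor$ with pairwise relative Hamming distance at least $1/4$. Encode a word $w$ by the graph whose $i$th vertex has label $(i,w_i)$. The fraction of vertices with labels in a given set is a function in $\mathcal F$. Such functions separate any two of these graphs by at least $1/4$, so the graphs lie in distinct cells.

For the upper bound, let $h_c:=\varphi_1(\mathbf e_c)$, so that $\|h_c\|\le1$. Let $q_G$ be the label distribution of $G$. The mean of $m$ independent features drawn from $q_G$ deviates from its expectation by at most $m^{-1/2}$ on average. Hence $f(G)$ is within $m^{-1/2}$ of

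$$
\sum_{\mathbf c\in[d]^m}q_G^{\otimes m}(\mathbf c)\,\varphi_2\Bigl(\frac1m\sum_jh_{c_j}\Bigr).
$$

As $|\varphi_2|\le1$, the Rademacher average of these functions is at most

$$
\frac1N\sum_{\mathbf c}\Bigl(\sum_iq_{G_i}^{\otimes m}(\mathbf c)^2\Bigr)^{1/2}\le\sqrt{d^m/N}.\qquad∎
$$

## D Missing proofs from Section 6

**Proof of Proposition 11.** For $1\le i\le j\le d$, let $G_{ij}$ have two vertices labeled $\mathbf e_i$ and $\mathbf e_j$. Its target is $0$ if $i=j$ and $1/\sqrt2$ otherwise. Let $\varphi_1$ be the identity, and let $\varphi_2$ be the distance to $\{\mathbf e_1,\dots,\mathbf e_d\}$, truncated at $1/\sqrt2$. This network fits the sample, so $\mathrm{OPT}=0$.

Consider a network as in the statement and put $h_i:=\varphi_1(\mathbf e_i)\in\mathbb R^k$. Its errors sum to at most $\varepsilon$. Comparing $G_{ij}$ with $G_{ii}$ gives, for $i<j$,

$$
2e^{-\varepsilon}\bigl(1/\sqrt2-\varepsilon\bigr)\le\|h_i-h_j\|\le\sqrt2\,e^\varepsilon .
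$$

The matrix with entries $1-\|h_i-h_j\|^2/2$ thus has unit diagonal and off-diagonal entries of absolute value at most $5\varepsilon$. Its rank is at most $k+2$. By Alon (2003, Theorem 9.3), a $d\times d$ matrix with unit diagonal and off-diagonal entries bounded in absolute value by $\varepsilon'\in[d^{-1/2},1/2)$ has rank $\Omega(\log d/(\varepsilon'^2\log(1/\varepsilon')))$. Taking $\varepsilon'=5\varepsilon$ proves the claim. ∎

**Proof of Proposition 12.** Let $\mathrm{CUT}_m:=\operatorname{conv}\{\sigma^\top\sigma\mid\sigma\in\{\pm1\}^m\}$. This polytope is affinely equivalent to the correlation polytope, and deciding whether a rational matrix $C$ belongs to it is NP-complete (Pitowsky, 1991). We may assume that $C$ is positive semidefinite with unit diagonal.

Compute rational vectors $s_1,\dots,s_m$ with Gram matrix $C$. To do so, take an $LDL^\top$ decomposition and write each pivot $a/a'=aa'/a'^2$ as a sum of polynomially many rational squares, using the binary expansion of $aa'$. Let $s_0$ be a unit vector in a new coordinate, and put $x_i^\pm:=(s_0\pm s_i)/2$. The sample consists of

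- a single vertex with feature $0$ and target $0$;
- a single vertex with feature $s_0$ and target $1$;
- for each $i\in[m]$, two vertices with features $x_i^+,x_i^-$ and target $1$.

Suppose first that $C_{ij}=\sum_cw_c\sigma_i^c\sigma_j^c$ for a probability vector $w$ and sign vectors $\sigma^c$. By symmetrizing, we may assume that $\sum_cw_c\sigma^c=0$. The assignment $s_0\mapsto(\sqrt{w_c})_c$, $s_i\mapsto(\sqrt{w_c}\,\sigma_i^c)_c$ preserves inner products, so it extends to a linear contraction $\varphi_1$. The maximum of $\varphi_1(x_i^+)$ and $\varphi_1(x_i^-)$ is the unit vector $\varphi_1(s_0)$. With $\varphi_2:=\min(1,\|\cdot\|)$, we get $\mathrm{OPT}=0$.

Conversely, suppose that the errors of a network sum to at most $\eta\le1/2$. Let $h_0$ and $h_i^\pm$ be the images of $s_0$ and $x_i^\pm$ under $\varphi_1$. Let $\vee$ and $\wedge$ denote the coordinate-wise maximum and minimum. The Lipschitz bounds and $\varphi_1(0)=0$ give

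$$
1-\eta\le\|h_0\|\le1,\qquad\|h_i^+\vee h_i^-\|\ge1-\eta,\qquad\|h_i^\pm\|^2\le\tfrac12,\qquad\|h_0-h_i^\pm\|^2\le\tfrac12 .
$$

Since $\|h_i^+\vee h_i^-\|^2+\|h_i^+\wedge h_i^-\|^2=\|h_i^+\|^2+\|h_i^-\|^2\le1$, we have $\|h_i^+\wedge h_i^-\|\le\sqrt{2\eta}$. Thus $\langle h_i^+,h_i^-\rangle=\langle h_i^+\vee h_i^-,h_i^+\wedge h_i^-\rangle\le\sqrt{2\eta}$, and

$$
\|h_0-h_i^+-h_i^-\|^2=\|h_0-h_i^+\|^2+\|h_0-h_i^-\|^2-\|h_0\|^2+2\langle h_i^+,h_i^-\rangle=O(\sqrt\eta).
$$

Put $v_i:=h_i^+-h_i^-$, and let $\sigma_i^c\in\{\pm1\}$ be a sign of its $c$th coordinate. The coordinate-wise absolute value of $v_i$ is $h_i^++h_i^--2(h_i^+\wedge h_i^-)$, which is within $O(\eta^{1/4})$ of $h_0$. Therefore,

$$
\langle v_i,v_j\rangle=\sum_c\frac{h_{0,c}^2}{\|h_0\|^2}\,\sigma_i^c\sigma_j^c+O(\eta^{1/4}).
$$

On the other hand, the Lipschitz bound on $\varphi_1$ and the triangle inequality give $\|v_i-v_j\|\le\|s_i-s_j\|$ and $\|v_i+v_j\|\le\|s_i+s_j\|$. As $\|v_i\|^2=1+O(\eta^{1/4})$, these imply $\langle v_i,v_j\rangle=C_{ij}+O(\eta^{1/4})$. Hence $C$ is entry-wise within $O(\eta^{1/4})$ of $\mathrm{CUT}_m$.

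The facet inequalities of a polytope with $\pm1$ vertices have integer coefficients of polynomial bit size. A rational $C\notin\mathrm{CUT}_m$ is therefore at distance at least $2^{-\operatorname{poly}}$ from it, where the polynomial is in the bit size of $C$. In that case, $\mathrm{OPT}\ge2^{-\operatorname{poly}}$. Computing $\mathrm{OPT}$ to polynomially many bits thus decides membership. ∎
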